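# Inverse Free Kurchatov-Like Methods with the Best Worst-Case Order for Their Evaluation Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse free method with $m\ge3$ steps and one divided difference per iteration is introduced for equations in Banach spaces. Its local convergence to a regular solution is studied under a centered condition of exponent $\kappa\in(0,2]$ on the divided difference. For $m=3$ it needs as many evaluations as the method of Argyros, Shakhno, Yarmola, Regmi and Shrestha, and one operator product fewer. Its R-order is then at least $2+\sqrt5\approx4.236$ in the Lipschitz case $\kappa=1$, and at least $(5+\sqrt{17})/2\approx4.562$ for $\kappa\ge(1+\sqrt{17})/4$. For all $m\ge3$ and all $\kappa$, the order obtained is worst-case optimal in infinite-dimensional Hilbert space among deterministic methods whose iterations consist of $m+1$ function values followed by one divided difference at evaluated points. An example shows that the order four stated for the earlier method does not hold.

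**Key words and phrases.** Banach space; divided difference; Kurchatov method; inverse free method; local convergence; optimal order.

## 1. Introduction

Let $E_1,E_2$ be real Banach spaces, let $\Omega\subset E_1$ be open, and let $F:\Omega\to E_2$. We wish to approximate a solution $x^*$ of
$$F(x)=0 \tag{1.1}$$
without computing derivatives and without solving linear equations.

Ulm [15] and Moser [12] avoided linear equations by updating an approximation $T_n$ of $F'(x^*)^{-1}$ together with the iterate $x_n$. Ulm's method has order two, and a method of order three is given in [6]. A derivative free version of order two was analyzed under a centered Lipschitz condition in [1]. Order four was obtained in [11] from three steps and a sufficiently accurate approximation of $F'(x_{n+1})$.

**Definition 1.1.** A first-order divided difference of $F$ at distinct points $u,v\in\Omega$ is a bounded linear operator $[u,v;F]:E_1\to E_2$ with $[u,v;F](u-v)=F(u)-F(v)$.

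Using the symmetric nodes of Kurchatov [10], Argyros, Shakhno, Yarmola, Regmi and Shrestha [2] proposed the method
$$\begin{aligned}
&y_n=x_n-T_nF(x_n),\quad z_n=y_n-T_nF(y_n),\quad x_{n+1}=z_n-T_nF(z_n),\\
&K_{n+1}=[2y_n-x_n,x_n;F],\quad M_n=2T_n-T_nK_{n+1}T_n,\\
&T_{n+1}=M_n+M_n(2I-K_{n+1}M_n)(I-K_{n+1}M_n).
\end{aligned}\tag{1.2}$$
Their Theorem 2.1 asserts R-order four for Lipschitz divided differences. Example 4.2 below shows that the order can be as low as $1+\sqrt3$ or lower, even for a quadratic polynomial. This raises the question of which order can be reached at the cost of (1.2).

To answer it, fix an integer $m\ge3$ and numbers $\theta_n\in\{1,2\}$. Given $x_0\in\Omega$ and a bounded linear operator $T_0:E_2\to E_1$, define for $n=0,1,2,\ldots$
$$\begin{aligned}
&y_n^1=x_n,\quad y_n^{i+1}=y_n^i-T_nF(y_n^i)\quad(1\le i<m),\quad z_n=y_n^m,\\
&u_n=z_n-\theta_nT_nF(z_n),\\
&K_{n+1}=[u_n,z_n;F],\quad R_n=I-T_nK_{n+1},\\
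&T_{n+1}=(I+R_n+\cdots+R_n^{m+1})T_n,\\
&x_{n+1}=u_n-T_{n+1}F(u_n).
\end{aligned}\tag{1.3}$$
The process stops if $u_n=z_n$. The choice $\theta_n=1$ gives secant nodes, and $\theta_n=2$ gives Kurchatov nodes.

The last line needs no new evaluation, since $F(u_n)=F(z_n)+K_{n+1}(u_n-z_n)$. Thus for $m=3$ both (1.2) and (1.3) use three values of $F$ and one divided difference with one new node. The update of $T_n$ is the classical hyperpower iteration. For $m=3$ it can be written as
$$T_{n+1}=T_n+(R_n+R_n^2)(I+R_n^2)T_n,$$
so (1.3) takes four operator products, whereas (1.2) takes five.

With exact inverses and $\theta_n\equiv1$, (1.3) is a multistep secant method of the type studied by Potra and Pták [14]. Its order in the Lipschitz case, which is $2+\sqrt5$ for $m=3$, is classical; see also [3]. The orders $4.236$ and $4.562$, and larger ones, are also reported for other derivative free schemes with self-accelerating parameters [9]. Our contribution is the exact best order for the evaluation pattern of (1.3), for every smoothness exponent $\kappa\in(0,2]$, together with its attainment without inversion.

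Bounds on the order of arbitrary methods without memory that use function and derivative values were proved in [5, 7]. Our bound concerns divided differences and allows unlimited memory. Its proof uses the known device of revealing one orthogonal direction per evaluation [4, 8, 13]. The additional difficulty is to hide the later directions from a divided difference whose segment may pass very close to the solution.

Section 2 contains the local convergence analysis, and Section 3 the matching bound for general methods. Examples and conclusions follow in Sections 4 and 5.

## 2. Convergence

We write $S(x,r)$ for the open ball with center $x$ and radius $r$. An estimate $\|x_n-x^*\|\le CQ^{\lambda^n}$ with $Q\in(0,1)$ gives R-order at least $\lambda$.

Fix $\kappa\in(0,2]$, put $p=\min\{1,\kappa\}$, and define the parameters
$$\begin{aligned}
\mu&=\frac{1+mp+\sqrt{(1+mp)^2+4p}}2, &\quad \nu&=\frac{m+2+\sqrt{(m+2)^2-8}}2,\\
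\omega&=2+(m-1)\kappa, &\quad \sigma&=\sqrt{(m+1)\omega+\kappa},
\end{aligned}$$
and
$$\Lambda=\begin{cases}\mu,&0<\kappa\le1,\\ \min\{\nu,\max\{\mu,\sigma,\omega\}\},&1<\kappa\le2.\end{cases}\tag{2.1}$$

The error exponents are described by pairs $(a,b)$. To each pair we attach the number $c=b-(m-1)a$, and we call the pair *admissible* if $0<a\le pc$. Define two maps $(a,b)\mapsto(a',b')$ by
$$\begin{aligned}
\Phi_1:&\quad a'=pb, &&b'=a+(1+mp)b, &&\text{so that } c'=a'+a+b,\\
\Phi_2:&\quad a'=\min\{a+b,\kappa b\}, &&b'=2b+(m-1)a', &&\text{so that } c'=2b.
\end{aligned}\tag{2.2}$$
The map $\Phi_2$ is used only when $\kappa\ge1$. An admissible pair has $b\ge ma$ and $a\le pb$. Hence both maps preserve admissibility, and
$$a'\ge a,\qquad c'\ge2a+b,\qquad\text{and, if }\kappa\ge1,\quad b'\ge2(a+b).\tag{2.3}$$

We use the following conditions.

**(C1)** $F(x^*)=0$, and $A=F'(x^*)$ exists and has a bounded inverse. There are $l\ge0$ and $\rho\in(0,1]$ with $S(x^*,\rho)\subset\Omega$ and $16l\rho^p\le1$ such that, for distinct $u,v\in S(x^*,\rho)$,
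$$\|A^{-1}[u,v;F]-I\|\le l\left(\Big\|\frac{u+v}2-x^*\Big\|^p+\Big\|\frac{u-v}2\Big\|^\kappa\right).\tag{2.4}$$

**(C2)** $\|x_0-x^*\|<\rho$ and $\|I-T_0A\|<1/4$.

The restriction $16l\rho^p\le1$ can always be met by decreasing $\rho$. The hypothesis of [2],
$$\|[u,v;F]-[u',v';F]\|\le l_0(\|u-u'\|+\|v-v'\|),\tag{2.5}$$
implies (2.4) with $\kappa=1$ and $l=2l_0\|A^{-1}\|$.

For general $\kappa$, consider the divided difference
$$[u,v;F]=\int_0^1F'(v+t(u-v))\,dt,\tag{2.6}$$
and suppose that
$$\|F'(x+y)-F'(x)\|\le L\|y\|^p,\qquad\|F'(x+y)-2F'(x)+F'(x-y)\|\le L\|y\|^\kappa.\tag{2.7}$$
Then (2.4) holds with $l=L\|A^{-1}\|$, because
$$[x+y,x-y;F]-F'(x)=\frac12\int_0^1\big(F'(x+ty)-2F'(x)+F'(x-ty)\big)\,dt.$$
For $\kappa>1$, (2.7) holds locally if $F''$ is Hölder continuous with exponent $\kappa-1$. In this range, (2.4) restricts the choice of the divided difference as well as the smoothness of $F$.

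**THEOREM 2.1.** *Assume (C1) and (C2). Choose $\theta_n$ and $\lambda$ in one of the following ways:*

1. *$\theta_n\equiv1$ and $\lambda=\mu$;*
2. *$\theta_n\equiv2$ and $\lambda=\min\{\omega,\nu\}$, provided that $\kappa\ge1$;*
3. *$(\theta_n)=(1,2,1,2,\ldots)$ and $\lambda=\sigma$, provided that $\kappa\ge1$ and $\sigma\ge\omega$.*

*Then method (1.3) is well defined, all its points lie in $S(x^*,\rho)$, and it stops only if $z_n=x^*$. Moreover, there is $Q\in(0,1)$ such that*
$$e_n:=\|x_n-x^*\|\le\rho\,Q^{\lambda^n},\qquad h_n:=\|I-T_nA\|\le\tfrac14Q^{\lambda^n}\tag{2.8}$$
*for every iterate. In particular, one of the three choices has R-order at least $\Lambda$.*

*Proof.* Let $q\in(0,1)$, to be chosen at the end.

*One substep.* Suppose that $\|I-TA\|\le q^\alpha/4$ and $\|v-x^*\|\le\rho q^\beta$, where $\alpha,\beta>0$. For $v\ne x^*$ we have
$$v-TF(v)-x^*=\big((I-TA)-TA(A^{-1}[v,x^*;F]-I)\big)(v-x^*).$$
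By (2.4), the operator on the right has norm at most
$$\tfrac14q^\alpha+\tfrac54\cdot2l\rho^pq^{p\beta}\le\tfrac14q^\alpha+\tfrac5{32}q^{p\beta}.$$
Therefore
$$\|v-TF(v)-x^*\|\le\tfrac12q^{\min\{\alpha,p\beta\}}\|v-x^*\|,\tag{2.9}$$
which also holds for $v=x^*$.

*One iteration.* Let $(a,b)$ be admissible, let $(a',b')=\Phi_{\theta_n}(a,b)$, and suppose that $a'\le(m+2)a$. We claim that, unless $z_n=x^*$,
$$h_n\le\tfrac14q^a,\quad e_n\le\rho q^c\qquad\Longrightarrow\qquad h_{n+1}\le\tfrac14q^{a'},\quad e_{n+1}\le\rho q^{c'}.\tag{2.10}$$

Put $w_n=z_n-T_nF(z_n)$. Applying (2.9) repeatedly with $\alpha=a$ and $\beta=c$, we find that all $y_n^i$ lie in $S(x^*,\rho)$ and
$$\|z_n-x^*\|\le\tfrac14\rho q^b,\qquad\|w_n-x^*\|\le\tfrac12q^a\|z_n-x^*\|\le\tfrac18\rho q^{a+b}.$$
In particular, $z_n\ne x^*$ implies $w_n\ne z_n$, and hence $u_n\ne z_n$. Set $D=A^{-1}K_{n+1}-I$.

If $\theta_n=1$, then $u_n=w_n$. Both norms on the right of (2.4) are at most $\rho q^b$, so $\|D\|\le2l\rho^pq^{pb}$.

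If $\theta_n=2$, then $p=1$ and $u_n=2w_n-z_n$, so $\|u_n-x^*\|\le\rho q^b$. The midpoint of the nodes is $w_n$, and (2.4) gives $\|D\|\le l\rho(q^{a+b}+q^{\kappa b})$.

In both cases $\|D\|\le q^{a'}/8$. Since $a'\ge a$,
$$\|R_n\|=\|(I-T_nA)-T_nAD\|\le\tfrac12q^a.$$
The update in (1.3) gives $T_{n+1}A(I+D)=I-R_n^{m+2}$. Consequently
$$I-T_{n+1}A=(D+R_n^{m+2})(I+D)^{-1},$$
and
$$h_{n+1}\le\tfrac87\left(\tfrac18q^{a'}+\tfrac1{32}q^{(m+2)a}\right)\le\tfrac14q^{a'}.$$

Now apply (2.9) with $T=T_{n+1}$, $v=u_n$ and $\alpha=a'$. For $\theta_n=1$, take $\beta=a+b$ to get $e_{n+1}\le\rho q^{a'+a+b}$. For $\theta_n=2$, take $\beta=b$ and use $a'\ge b$ to get $e_{n+1}\le\rho q^{2b}$. This proves (2.10).

*The exponents.* In each case we find an admissible pair $(a_0,b_0)$ whose orbit $(a_{n+1},b_{n+1})=\Phi_{\theta_n}(a_n,b_n)$ satisfies
$$a_{n+1}\le(m+2)a_n,\qquad a_n\ge\delta\lambda^n\tag{2.11}$$
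for some $\delta>0$.

In case 1, $\mu=1+mp+p/\mu$, so $1+mp<\mu<m+2$. The pair $(p,\mu)$ is admissible, and $\Phi_1(p,\mu)=\mu\,(p,\mu)$. This gives (2.11).

In case 2, $m+1\le\lambda<m+2$. Condition (C1) remains true when $\kappa$ is decreased to $(\lambda-2)/(m-1)\ge1$, so we may assume that $\lambda=\omega\le\nu$. Then $\omega^2-(m+2)\omega+2\le0$, which is equivalent to $\kappa\omega\le\kappa+\omega$. The pair $(\kappa,\omega)$ has $c=2$, so it is admissible, and $\Phi_2(\kappa,\omega)=\omega\,(\kappa,\omega)$. Again (2.11) follows.

In case 3, start from $(\kappa,\omega)$. Then $\Phi_1(\kappa,\omega)=(\omega,\sigma^2)$, and $\omega\le(m+1)\kappa$. Put $r=\kappa/\omega$, so that $\sigma^2/\omega=m+1+r$. The assumption $\sigma\ge\omega$ reads
$$(m-1)(\kappa-1)\le r.$$
The number $r$ increases with $\kappa$, so $r\le1/m$. It follows that $\kappa\le7/6$, and therefore $r\le7/(7m+5)$. Thus $r(2m+r)<2\le m-1$, and
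$$(\kappa-1)(m+1+r)\le\frac{r(m+1+r)}{m-1}\le1-r.$$
This yields $\kappa\sigma^2\le(m+2)\omega\le\omega+\sigma^2$. Hence $\Phi_2(\omega,\sigma^2)=\sigma^2(\kappa,\omega)$, and (2.11) holds.

*Induction.* By (C2), we can choose $q$ so close to $1$ that $h_0\le q^{a_0}/4$ and $e_0\le\rho q^{c_0}$. Then (2.10), (2.11) and $c_n\ge a_n$ give (2.8) with $Q=q^\delta$.

For the last assertion, use choice 1 if $\kappa\le1$. If $\kappa>1$, use choice 1, 2 or 3 according as $\mu$, $\omega$ or $\sigma$ is the largest of these three numbers. ∎

**REMARK 2.2.** Let $m=3$ and assume only (2.5), invertibility of $F'(x^*)$ and sufficiently accurate initial data. Then choice 2 gives the order four sought in [2], and choice 1 gives $2+\sqrt5$. Choice 1 gives order at least four already under the Hölder condition (2.4) with $\kappa=12/13$.

## 3. Optimality

In this section $E_1=E_2=E$ is an infinite-dimensional real Hilbert space and $M=m+1$. Divided differences are given by (2.6), also when the two nodes coincide.

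**Definition 3.1.** An *$m$-procedure* starts from $x_0=0$ and does the following in iteration $n=0,1,2,\ldots$

1. It chooses points $v_{nM+1},\ldots,v_{nM+M}$ one at a time, and receives the value of $F$ at each.
2. It chooses two different indices $i,j\le nM+M$, and receives the operator $[v_i,v_j;F]$.
3. It chooses $x_{n+1}$.

Each choice is an arbitrary deterministic function of all the data received before it.

There is no restriction on memory or on linear algebra, and inversion is allowed. A method that stops is regarded as repeating its last point. With $x_0=0$ and $T_0=I$, method (1.3) is an $m$-procedure. Method (1.2) is a $3$-procedure with the points $x_n,y_n,z_n,2y_n-x_n$.

**THEOREM 3.2.** *Let $m\ge3$ and $\kappa\in(0,2]$. There are constants $L$ and $C$, depending only on $m$ and $\kappa$, with the following property. For every $m$-procedure and every $q\in(0,1)$, there is an operator $F:E\to E$ that satisfies (2.7) on $E$, has a unique zero $x^*$, and gives*
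$$\|x_n-x^*\|\ge q^{C\Lambda^n},\qquad n=0,1,2,\ldots\tag{3.1}$$
*Moreover, $\|x^*\|$ and $\|I-F'(x^*)\|$ tend to zero as $q\to0$, uniformly over all procedures. For small $q$, conditions (C1) and (C2) hold with $x_0=0$, $T_0=I$, $l=2L$ and a fixed $\rho$.*

For $\kappa\ge1$ this operator also satisfies (2.5), because $F'$ is Lipschitz continuous.

*Proof.* We construct $F$ while the procedure runs. The construction also produces pairs $(a_n,b_n)$, starting from the admissible pair $(p,\mu)$. Each pair is obtained from the preceding one by $\Phi_1$ if $\kappa\le1$, and by $\Phi_1$ or $\Phi_2$ if $\kappa>1$.

**Step 1. Growth of the exponents.** We show that every such sequence satisfies
$$b_n\le C\Lambda^n.\tag{3.2}$$
For $\kappa\le1$ we have $b_n=\mu^{n+1}$.

Let $\kappa>1$. Both maps are bounded componentwise by the linear map
$$(a,b)\mapsto\big(a+b,\ (m-1)a+(m+1)b\big),$$
whose eigenvalues are $\nu$ and $2/\nu$. Thus $b_n\le C\nu^n$.

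Next put $\lambda=\max\{\mu,\sigma,\omega\}$. For $n\ge1$ there are three possibilities for the steps leading to $b_{n+1}$.

- If the last step is $\Phi_2$, then $b_{n+1}\le\omega b_n$.
- If the last two steps are $\Phi_2$ and then $\Phi_1$, then $b_{n+1}=a_n+(m+1)b_n\le\sigma^2b_{n-1}$.
- If both are $\Phi_1$, then $b_{n+1}=(m+1)b_n+b_{n-1}$.

Since $(m+1)\lambda+1\le\lambda^2$, induction gives $b_n\le C\lambda^n$. The two bounds together prove (3.2).

**Step 2. Auxiliary functions.** Put $U=[0.7,1.3]$. Fix smooth compactly supported functions $\chi$ and $\zeta$ on $\mathbb R$ such that $\chi(t)=t$ for $|t|\le3$, $\zeta=1$ near $U$, and $\zeta(0)=0$.

For every compact interval $J\not\subset U$ there is a smooth function $\psi_J$ with
$$\psi_J(0)=0,\qquad\psi_J(1)=1,\qquad\text{mean of }\psi_J\text{ over }J\text{ equal to }0,$$
whose derivatives of orders $0$ to $3$ are bounded independently of $J$. If $J$ is a point, the mean is the value at that point.

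To construct it, fix a smooth $\varphi\ge0$ supported in $[-0.1,0.1]$ with $\varphi(0)=1$. If $J$ misses $[0.9,1.1]$, take $\psi_J(t)=\varphi(t-1)$. Otherwise $J$ contains $[0.7,0.9]$ or $[1.1,1.3]$. Let $t_*$ be the center of that interval, and take
$$\psi_J(t)=\varphi(t-1)-\frac{\int_J\varphi(r-1)\,dr}{\int_{\mathbb R}\varphi(r)\,dr}\,\varphi(t-t_*).$$
The quotient lies in $[0,1]$, which gives the uniform bounds.

**Step 3. The form of the operator.** Define
$$\xi_0=q^{b_0/2},\qquad\xi_{nM+i}=q^{c_n+(i-1)a_n}\quad(n\ge0,\ 1\le i\le M).$$
By (2.3), $\xi_{j+1}\le q^{a_0}\xi_j$ for $j\ge1$.

We shall choose orthonormal vectors $\eta_0,\eta_1,\ldots$, with coordinates $t_j(x)=\langle x,\eta_j\rangle$, and set
$$F(x)=x-\xi_0\eta_0-\xi_1\eta_1-\sum_{j\ge1}g_j(x)\eta_{j+1}.\tag{3.3}$$
Let $\Gamma_n$ be the segment joining the nodes of the divided difference in iteration $n$. The functions $g_j$ will have the following properties.

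- **(P1)** $g_j$ is a smooth function of the coordinates $t_i$ with $j-2M<i\le j$. It equals $\xi_{j+1}$ when $t_i=\xi_i$ for all these $i$.
- **(P2)** $g_j(v_i)=0$ for $i\le j$.
- **(P3)** The mean of $\nabla g_j$ over $\Gamma_n$ is zero whenever $j\ge(n+1)M$.
- **(P4)** $\nabla g_j$ satisfies both inequalities in (2.7) with an absolute constant $L_0$. For $j\ge M$, both $g_j$ and $\nabla g_j$ vanish at $0$.

Start with any unit vector $\eta_0$ and with the formulas $g_j=q^{a_0}t_j$ for $1\le j\le m$.

When the procedure chooses $v_j$, choose a unit vector $\eta_j$ orthogonal to $\eta_0,\ldots,\eta_{j-1}$, to $v_1,\ldots,v_j$, and to all iterates $x_n$ chosen so far. Answer with $F_j(v_j)$, where $F_j$ is (3.3) with the sum restricted to $g_1,\ldots,g_{j-1}$. Answer the request for the divided difference in iteration $n$ using $F_k$, where $k=(n+1)M$.

After this request we specify $(a_{n+1},b_{n+1})$ and the formulas for $g_k,\ldots,g_{k+m}$, as described in Step 4. These are all the formulas needed in the next iteration.

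**Step 4. Choice of $g_k,\ldots,g_{k+m}$.** Write
$$X=t_{k-M},\qquad Y=t_{k-1},\qquad s=\xi_{k-M},\qquad d=\xi_{k-1}=q^{b_n}.$$
We have $\xi_j\le d$ for $j\ge k$. If $\kappa>1$, then (2.3) and the choice of $\xi_0$ give
$$d\le s^2\le s^\kappa\le s.\tag{3.4}$$

By orthogonality, $X$ and $Y$ vanish on $\Gamma_0,\ldots,\Gamma_{n-1}$, and each $t_j$ with $j\ge k$ vanishes on $\Gamma_0,\ldots,\Gamma_n$. One endpoint of $\Gamma_n$ has index at most $k-1$. Hence $Y$ varies linearly along $\Gamma_n$ from $0$ to some number $\tau$. If $\tau\ne0$, the other endpoint is $v_k$.

With one exception, each $g_j$ below vanishes on the hyperplane $t_j=0$. For such a function (P2) is automatic, and on that hyperplane $\nabla g_j=\phi\,\eta_j$ for a scalar function $\phi$. In every instance $\phi$ vanishes on $\Gamma_0,\ldots,\Gamma_{n-1}$. So (P3) only requires $\phi$ to have mean zero over $\Gamma_n$.

Let $J$ be the interval with endpoints $0$ and $\tau/d$. It is not contained in $U$, so we may put
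$$G_j=d^{1+\kappa}\,\psi_J(Y/d)\,\chi(t_j/d).$$
For this function, $\phi=d^\kappa\psi_J(Y/d)$ has mean zero over $\Gamma_n$. The value of $G_j$ at the coordinates $(\xi_i)$ is $d^\kappa\xi_j$.

Also let $J'=X(\Gamma_n)/s$. We distinguish four cases.

*Case 1: $\kappa\le1$.* Use $\Phi_1$, and take $g_j=G_j$ for $k\le j\le k+m$. Under $\Phi_1$ we have $\xi_{j+1}=d^p\xi_j$ for all these $j$, so (P1) holds.

*Case 2: $\kappa>1$ and $J'\not\subset U$.* Use $\Phi_1$, and take
$$g_j=ds\,\psi_{J'}(X/s)\,\chi(t_j/s),\qquad k\le j\le k+m.$$
Here $\phi=d\,\psi_{J'}(X/s)$ has mean zero over $\Gamma_n$. The value at $(\xi_i)$ is $d\xi_j=\xi_{j+1}$.

*Case 3: $\kappa>1$, $J'\subset U$ and $|\tau-2d|\ge d/2$.* Put $\gamma=2d/(2d-\tau)$, so that $|\gamma|\le4$ and $(\gamma-1)d=\gamma\tau/2$. Use $\Phi_1$, and take
$$g_j=\gamma Yt_j-(\gamma-1)ds\,\zeta(X/s)\,\chi(t_j/s),\qquad k\le j\le k+m.$$
Here $\phi=\gamma Y-(\gamma-1)d\,\zeta(X/s)$. On $\Gamma_n$ this equals $\gamma(Y-\tau/2)$, which has mean zero. The value at $(\xi_i)$ is again $d\xi_j=\xi_{j+1}$.

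*Case 4: $\kappa>1$, $J'\subset U$ and $|\tau-2d|<d/2$.* Put $\gamma=d/(d-\tau)$, so that $|\gamma|\le2$ and $(\gamma-1)d=\gamma\tau$. Use $\Phi_2$, and take the exceptional function
$$g_k=\gamma Y^2-(\gamma-1)ds\,\zeta(X/s)\,\chi(Y/s).$$
Its value at $(\xi_i)$ is $d^2=\xi_{k+1}$. It vanishes at $v_1,\ldots,v_{k-1}$, where $Y=0$. Its gradient vanishes on $\Gamma_0,\ldots,\Gamma_{n-1}$, where $X=Y=0$.

In a neighborhood of $\Gamma_n$ we have $\zeta(X/s)=1$ and $|Y|<3s$, so $g_k=\gamma Y(Y-\tau)$ there. Therefore $g_k(v_k)=0$, and $\nabla g_k=\gamma(2Y-\tau)\eta_{k-1}$ has mean zero over $\Gamma_n$. Thus $g_k$ satisfies (P1)–(P3).

For $k<j\le k+m$, take $g_j=G_j$ if $a_{n+1}=\kappa b_n$. Otherwise $q^{a_{n+1}}=q^{a_n+b_n}=\xi_k$, and we take $g_j=t_kt_j$. For this choice, $\phi=t_k$ vanishes on $\Gamma_0,\ldots,\Gamma_n$. In both situations the value at $(\xi_i)$ is $q^{a_{n+1}}\xi_j=\xi_{j+1}$.

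This establishes (P1)–(P3) in all cases.

**Step 5. Smoothness.** The linear functions $g_1,\ldots,g_m$ satisfy (P4). So do the quadratic monomials above, since they occur only when $p=1$ and have coefficients of modulus at most $4$.

By (3.4), every other term has the form $\varepsilon W(t_i/r,t_{i'}/r)$, where $r\in\{s,d\}$ and $|\varepsilon|\le5r^{1+\kappa}$. The derivatives of $W$ up to order three are bounded by an absolute constant. The first and second differences of the gradient of such a term, with increment $y$, are therefore bounded by absolute multiples of
$$r^\kappa\min\{1,\|y\|/r\}\le\|y\|^p\qquad\text{and}\qquad r^\kappa\min\{1,\|y\|^2/r^2\}\le\|y\|^\kappa,$$
respectively. Also, $W$ is a product of two factors that vanish at $0$. This proves (P4).

Let $P_j$ be the orthogonal projection onto the span of the $\eta_i$ with $j-2M<i\le j$. Then $\sum_j\|P_jv\|^2\le2M\|v\|^2$, and $\nabla g_j$ takes values in the range of $P_j$. By (P4),
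$$\begin{aligned}
|g_j(x+v)-g_j(x)-\langle\nabla g_j(x),v\rangle|&\le L_0\|v\|^p\|P_jv\|,\\
|\langle\nabla g_j(x+y)-\nabla g_j(x),v\rangle|&\le L_0\|y\|^p\|P_jv\|,\\
|\langle\nabla g_j(x+y)-2\nabla g_j(x)+\nabla g_j(x-y),v\rangle|&\le L_0\|y\|^\kappa\|P_jv\|.
\end{aligned}$$
Square these inequalities and sum over $j$. With $x=0$, the first two show that the series (3.3) converges and that its termwise derivative is a bounded operator. For general $x$, they show that $F$ is Fréchet differentiable with this derivative. The last two give (2.7) with $L=\sqrt{2M}\,L_0$.

**Step 6. The error bound.** By (P2), $F(v_j)=F_j(v_j)$. By (P3), the divided differences of $F$ and $F_{(n+1)M}$ over $\Gamma_n$ agree. The run constructed above is therefore the run of the procedure on the single operator $F$.

Any zero of (3.3) lies in the closed span of the $\eta_j$, and (P1) determines its coordinates one after another. Hence $x^*=\sum_j\xi_j\eta_j$ is the unique zero. Since $x_n$ is orthogonal to $\eta_{nM+1}$, (3.2) gives
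$$\|x_n-x^*\|\ge\xi_{nM+1}=q^{c_n}\ge q^{b_n}\ge q^{C\Lambda^n}.$$
This is (3.1).

Finally,
$$\|x^*\|\le q^{b_0/2}+\frac{q^{c_0}}{1-q^{a_0}},\qquad\|I-F'(x^*)\|\le q^{a_0}+L\|x^*\|^p,$$
and both bounds tend to zero with $q$. For small $q$ we thus have $\|F'(x^*)^{-1}\|\le2$. Conditions (C1) and (C2) then hold with $l=2L$ and $\rho=\min\{1,(32L)^{-1/p}\}$. ∎

**REMARK 3.3.** By Theorems 2.1 and 3.2, $\Lambda$ is exactly the largest R-order that an $m$-procedure can guarantee under (C1) and (C2). Within this class, neither exact inversion nor additional memory improves on the order of (1.3). The same is true if the centered condition (2.4) is strengthened to the global condition (2.7).

## 4. Examples

The examples are worked out exactly and involve no floating-point experiments.

**EXAMPLE 4.1.** *The three step case.* Let $m=3$. Then $\omega=2+2\kappa$, $\sigma=\sqrt{8+9\kappa}$ and $\nu=(5+\sqrt{17})/2$. For $\kappa\ge1$, the equations $\sigma=\mu$, $\sigma=\omega$ and $\omega=\nu$ have the respective solutions
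$$\kappa_1=\frac{1+4\sqrt5}9\approx1.105,\qquad\kappa_2=\frac{1+\sqrt{65}}8\approx1.133,\qquad\kappa_3=\frac{1+\sqrt{17}}4\approx1.281.$$
Formula (2.1) gives Table 1.

TABLE 1. The optimal order for $m=3$ and a choice of nodes attaining it.

| Range of $\kappa$ | $\Lambda$ | $\theta_n$ |
|---|---|---|
| $(0,1]$ | $\big(1+3\kappa+\sqrt{9\kappa^2+10\kappa+1}\big)/2$ | $1,1,1,\ldots$ |
| $[1,\kappa_1]$ | $2+\sqrt5$ | $1,1,1,\ldots$ |
| $[\kappa_1,\kappa_2]$ | $\sqrt{8+9\kappa}$ | $1,2,1,2,\ldots$ |
| $[\kappa_2,\kappa_3]$ | $2+2\kappa$ | $2,2,2,\ldots$ |
| $[\kappa_3,2]$ | $(5+\sqrt{17})/2$ | $2,2,2,\ldots$ |

**EXAMPLE 4.2.** *Method (1.2) does not have order four.* Consider
$$F(x)=4(x+\varepsilon x^2),\qquad x\in\mathbb R,\qquad0<\varepsilon\le\tfrac1{32},$$
with $x^*=0$, $x_0=1/4$ and $T_0=1/5$.

For method (1.2), put $X_n=\varepsilon x_n$, $Y_n=\varepsilon y_n$ and $H_n=1-4T_n$. We show by induction that
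$$0<H_n\le\tfrac14,\qquad0<X_n\le H_n/2.$$
This holds for $n=0$. Each of the three substeps multiplies the current scaled point $X$ by $H_n-(1-H_n)X$. This factor lies in $[H_n/2,H_n]$ whenever $0<X\le H_n/2$. In particular, $0<2Y_n\le H_n^2$.

We have $K_{n+1}=4(1+2Y_n)$, and so
$$r_n:=1-K_{n+1}T_n=H_n-2Y_n(1-H_n)\in[0,H_n].$$
The update in (1.2) gives $1-K_{n+1}T_{n+1}=r_n^6$. Hence
$$H_{n+1}=\frac{2Y_n+r_n^6}{1+2Y_n},\qquad Y_n\le H_{n+1}\le H_n^2+H_n^6\le\tfrac14.$$
Moreover $0<X_{n+1}\le H_n^2Y_n\le H_{n+1}/2$, which completes the induction.

These estimates also give $H_{n+1}\ge H_nX_n/2$ and $X_{n+1}\ge(H_n/2)^3X_n$. The positive numbers $\alpha_n=\ln(2/H_n)$ and $\beta_n=\ln(2/X_n)$ therefore satisfy
$$\alpha_{n+1}\le\alpha_n+\beta_n,\qquad\beta_{n+1}\le3\alpha_n+\beta_n.$$
Thus $\sqrt3\,\alpha_n+\beta_n$ grows by a factor of at most $1+\sqrt3$ per iteration. For a constant $C$ depending on $\varepsilon$, it follows that
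$$x_n\ge\exp\big(-C(1+\sqrt3)^n\big).\tag{4.1}$$

For small $\varepsilon$, the hypotheses of [2, Theorem 2.1] hold. In the notation of that paper, take $l=4\varepsilon$, $d_1=4$, $d_2=1/4$, $\bar\rho=b=\lambda=1/2$ and $K_0=F'(x_0)$. As $\varepsilon\to0$, its constants satisfy $c_1\to0$, $c_2,\ldots,c_6\to1$, $a\to1$ and $b_0\to1/4$, while $|1-T_0K_0|\to1/5$.

The conclusion $|x_n|\le a(b/a)^{4^n}$ of that theorem contradicts (4.1). In its proof, the induction hypothesis (2.10) has the exponent $4^{i-1}$, but it is used in (2.15) with the exponent $4^i$. The computed orders $2.71$–$2.75$ for this method in [2, Table 4] are consistent with (4.1).

The same data satisfy (C1) and (C2) with $\kappa=2$, $l=2\varepsilon$ and $\rho=1$. So method (1.3) with $m=3$ and $\theta_n\equiv2$ converges from them with R-order at least $(5+\sqrt{17})/2$.

## 5. Conclusion

Method (1.3) takes its divided difference at the last substep and applies the updated operator at once. With three steps, it reaches R-order $2+\sqrt5$ under a centered Lipschitz condition and $(5+\sqrt{17})/2$ under (2.4) with $\kappa\ge(1+\sqrt{17})/4$. It uses no more evaluations than (1.2) and fewer operator products.

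For every $m\ge3$ and $\kappa\in(0,2]$, formula (2.1) gives the best worst-case order of an $m$-procedure. Secant nodes, Kurchatov nodes or their alternation attain it without inversion. The optimality statement concerns deterministic methods with the evaluation pattern of Definition 3.1 in infinite dimension. It does not cover randomized methods, other evaluation patterns, a fixed finite dimension, or classes of operators smoother than those with $\kappa=2$.
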